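# Closed-form multipliers in convex separable problems: a dichotomy for weighted analytic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable convex problems with nested linear constraints and box constraints are solved explicitly in terms of Lagrange multipliers, each the root of a scalar equation. We ask when such a multiplier has a finite formula of its own. Let the $N$ costs be $w_n\varphi$, with $\varphi$ real-analytic and $\varphi'<0<\varphi''$. A formula may use arbitrary analytic preprocessing of the weights, roots of polynomials, antiderivatives, and arbitrary analytic functions of at most $k$ arguments. We prove that $k$ can stay bounded as $N$ grows exactly when $\varphi$ lies in one of two explicit classes. For every other $\varphi$ and $N\ge4$, a formula valid on an open set of weights and budgets needs $k\ge\lfloor N/2\rfloor$, while $k=N$ suffices. The same lower bound holds for BPSK mercury/water-filling and BPSK error-rate minimization with variable channel gains.

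## 1. Introduction

The subject of this paper is the problem

$$
(\mathcal P):\quad \min_{\{x_n\}}\sum_{n=1}^N f_n(x_n)\quad\text{subject to}\quad \sum_{n=1}^j x_n\le\rho_j\ \ (j\le N),\quad l_n\le x_n\le u_n, \tag{1}
$$

with strictly convex costs $f_n$. It covers many power allocation problems, including classical water-filling and its mercury/water-filling counterpart for discrete inputs [3].

D'Amico, Sanguinetti and Palomar [1], [2] express the solution in closed form in terms of multipliers, which their algorithm finds by solving scalar equations with up to $N$ terms. They remark that the work is slight when these equations can themselves be solved in closed form, and can be heavy otherwise. This leaves open how far the closed form can be pushed. A few special functions tailored to the cost might conceivably always eliminate the multipliers.

We settle this for costs $f_n=w_n\varphi$ with $\varphi$ real-analytic and $\varphi'<0<\varphi''$, the family that contains the worked example of [1]. For two explicit classes of $\varphi$, algebraic operations and special functions of boundedly many arguments suffice for all $N$. For any other $\varphi$ and $N\ge4$, analytic special functions of fewer than $\lfloor N/2\rfloor$ arguments do not suffice, however they are chosen and however long the formula is. We also give a sufficient condition for the same lower bound when $f_n(x)=\varphi(\lambda_nx)$.

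The related literature is of two kinds. Work on $(\mathcal P)$ reduces the number or size of the scalar equations; see [4] and the survey [5]. Work on superpositions goes back to Hilbert's thirteenth problem [6]. Ostrowski [7] proved non-representability of a function by showing that it satisfies no algebraic differential equation. Stepanova [8] gave differentially algebraic functions that are not superpositions of one-variable analytic functions and addition. Khovanskii's theory [9] obstructs solvability by quadratures through monodromy. Here we need a criterion covering every $\varphi$, whether or not it satisfies a differential equation. Moreover, the weights enter the equation nonlinearly, and all analytic functions of them are free. We know of no earlier classification of this kind.

Three ideas in the proof are borrowed. Examining one step in a tower of differential fields is the method of Liouville and Rosenlicht [10]. Lemma 1 is a separate algebraicity statement, proved by degree reduction as in [11]. The use of algebraic groups in Steps 5 and 6 follows Ax [12].

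## 2. Preliminary results

Let $\varphi$ be real-analytic on an open interval, with $\varphi'<0<\varphi''$. Put $h=-\varphi'$ and

$$G(t)=h^{-1}(e^t).$$

Then $G$ is analytic on an open interval $I$, and $G'<0$. We treat two families together:

- *Weights* ($\theta=0$): $f_n(x)=w_n\varphi(x)$ and $\beta_n=-\ln w_n$.
- *Gains* ($\theta=1$): $f_n(x)=\varphi(\lambda_nx)$ and $\beta_n=-\ln\lambda_n$.

Write $a_n=e^{\theta\beta_n}$ and $\gamma=\rho_N$. If only the last linear constraint is active, the multiplier is $e^z$ and $x_n^\star=a_nG(z+\beta_n)$, where

$$\sum_{n=1}^N a_nG(z+\beta_n)=\gamma. \tag{2}$$

This defines an analytic function $z(\beta,\gamma)$ on an open set. Near any point of that set it gives the solution of $(\mathcal P)$, once the other constraints are fixed at slack values. Lower bounds for (2) therefore apply to $(\mathcal P)$.

**Definition.** A *formula of arity $k$* on a nonempty connected open set $\Omega$ is a finite list of real-analytic functions on $\Omega$. It starts with $\beta_1,\dots,\beta_N,\gamma$, and each later entry is one of the following:

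1. a function of $\beta$ alone;
2. a function algebraic over the field generated over $\mathbb R$ by the earlier entries;
3. a function whose first partial derivatives are earlier entries;
4. $\Psi(q)$, where $q$ consists of at most $k$ earlier entries and $\Psi$ is any real-analytic function on a neighborhood of $q(\Omega)$.

It is a formula *for $z$* if $z$ is an entry.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. A *basic function* $\chi$ is $t$, or $e^{pt}$ with $p\in\mathbb C\setminus\{0\}$, or a Weierstrass function $\wp(t)$. For these, $\chi(r+s)$ is algebraic over $\mathbb C(\chi(r),\chi(s))$. Also, $\chi'$ and all translates of $\chi$ are algebraic over $\mathbb C(\chi)$.

A function is *of addition type* if it is algebraic over $\mathbb C(\chi)$ for some basic $\chi$. Weierstrass's theorem [13] states that if $F$ is analytic near $0$ and $F(r),F(s),F(r+s)$ satisfy a nonzero polynomial relation, then $F$ is of addition type.

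We distinguish three cases, of which the first two may overlap.

**a)** $G$ is an exponential polynomial.

**b)** For some basic $\chi_1,\chi_2$, the functions $\chi_1(t)$ and $\chi_2(G(t))$ are algebraically dependent over $\mathbb C$.

**c)** Neither **a)** nor **b)** holds.

Below, *generic* means outside a set of measure zero.

**Lemma 1.** *Let $F:(-\epsilon,\epsilon)^2\to\mathbb R^3$ be injective. Suppose each curve $F(r,\cdot)$ and each curve $F(\cdot,s)$ lies on an irreducible complex algebraic curve of degree at most $d$. Then a nonzero polynomial vanishes on the image of $F$.*

*Proof:* Choose $e$ with $\binom{e+3}{3}>(de+1)^2$. Some nonzero polynomial of degree at most $e$ vanishes on the image of a $(de+1)\times(de+1)$ grid. By Bézout's theorem it vanishes on the $de+1$ curves $F(\cdot,s)$ through the grid. It then has $de+1$ zeros on every curve $F(r,\cdot)$, so it vanishes on all of them. ∎

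**Lemma 2.** *Let $P$ be analytic on $I$.*

*(i) Let $F_1(t,b),F_2(t,b)$ be analytic on a convex open subset of $\mathbb R\times\mathbb R^m$. If they are algebraically dependent as functions of $t$ for a non-null set of $b$, then they are dependent for all $b$, through relations of bounded degree.*

*(ii) If $P$ is not of addition type, then $P(t)$ and $P(t+b)$ are algebraically independent for generic $b$.*

*(iii) If $P$ is not an exponential polynomial, then $1,P(t+\beta_1),\dots,P(t+\beta_N)$ are linearly independent for generic $\beta$.*

*Proof:* (i) Some degree $d$ works on a non-null set. The Wronskian in $t$ of the monomials $F_1^iF_2^j$, $i+j\le d$, is analytic and vanishes on a non-null set, hence everywhere. Analytic functions with zero Wronskian are linearly dependent.

(ii) Otherwise (i) gives relations of bounded degree for all $b$. Choose $t_0$ with $P'(t_0)\ne0$ and apply Lemma 1 to

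$$F(r,s)=\big(P(t_0+r),\,P(t_0+s),\,P(t_0+r+s)\big).$$

By Weierstrass's theorem $P$ is of addition type, a contradiction.

(iii) The Wronskian is $\det[P^{(i)}(t+\beta_n)]_{i,n=1}^N$. It is not identically zero in $(t,\beta)$, because $P',\dots,P^{(N)}$ are linearly independent. ∎

## 3. The main result

**Theorem 1.** *Let $f_n=w_n\varphi$, with $\varphi$ real-analytic and $\varphi'<0<\varphi''$.*

- *In case **a)**, $z$ has a formula of arity $d+1$ near every point and for every $N$, where $d$ is the dimension of the span of $G,G',G'',\dots$*
- *In case **b)**, $z$ has a formula of arity $1$ near every point and for every $N$.*
- *In case **c)**, for $N\ge4$, every formula for $z$ has arity at least $\lfloor N/2\rfloor$. Arity $N$ suffices.*

**Theorem 2.** *Let $f_n(x)=\varphi(\lambda_nx)$, with $\varphi$ as above and $N\ge4$. If $G+G'$ is neither an exponential polynomial nor of addition type, then every formula for $z$ has arity at least $\lfloor N/2\rfloor$. Arity $N$ suffices.*

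*Proof of the upper bounds:* By (2), $z+\beta_1$ is an analytic function of $\gamma/a_1$ and the differences $\beta_n-\beta_1$, $n\ge2$. This gives arity $N$.

In case **a)**, write $G(z+b)=\sum_{j=1}^de_j(b)g_j(z)$. Equation (2) becomes $\sum_jm_jg_j(z)=\gamma$, with $m_j=\sum_ne_j(\beta_n)$. By the implicit function theorem, $z$ is locally an analytic function of $m_1,\dots,m_d,\gamma$.

In case **b)**, the addition theorems show that $\chi_2(\gamma)$ is algebraic over the field generated by $\chi_1(z)$ and the $\chi_1(\beta_n)$. It is not algebraic over the $\chi_1(\beta_n)$ alone. Hence $\chi_1(z)$ is algebraic over the field generated by $\chi_2(\gamma)$ and the $\chi_1(\beta_n)$.

List the real and imaginary parts of these generators, using reciprocals near poles. Choose a constant $c$ such that $\chi_1(z+c)$ is finite and $\chi_1'(z+c)\ne0$ at the given point. The real and imaginary parts of $\chi_1(z+c)$ are algebraic over the list, and $z$ is locally an analytic function of one of them. ∎

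*Proof of the lower bounds:* Suppose $z$ has a formula of arity $k$ with $N\ge2k+2$. We may assume that $k\ge1$ and that $\Omega$ is a box. Put

$$P=\theta G+G',\qquad t_n=z+\beta_n,\qquad p_n=P(t_n).$$

Under the hypotheses of either theorem, $P$ is not an exponential polynomial, and one of two situations holds:

- **(I)** $P$ is not of addition type.
- **(II)** $\theta=0$, $P=G'$ is of addition type, and **b)** fails.

Differentiating (2) gives

$$S\,dz=d\gamma-\sum_na_np_n\,d\beta_n,\qquad S=\sum_na_np_n-\theta\gamma<0. \tag{3}$$

In particular, $(\beta,z)$ are local coordinates and $dt_1,\dots,dt_N$ are linearly independent.

**Step 1: the critical entry.** Let $\mathcal M$ be the fraction field of the analytic functions on $\Omega$. Let $B$ be the fraction field of those that depend on $\beta$ alone. All algebraic closures are taken inside $\mathcal M$.

Start from the algebraic closure $K_0$ of $B(\gamma)$ and go through the formula. At an entry of type 3, adjoin that entry. At an entry of type 4, adjoin all the functions $(\partial^\alpha\Psi)(q)$. Take the algebraic closure each time. Every field obtained is closed under partial differentiation.

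Call such a field *complete* if it contains $p_1,\dots,p_N$. By (3), this is equivalent to containing all first partial derivatives of $z$. So the last field is complete.

The field $K_0$ is not complete. In (I), completeness would make $p_1,p_2$ algebraically dependent over $B$, contrary to Lemma 2(ii). In (II), it would make $P(t+\beta_1)$ and $\sum_nG(t+\beta_n)$ algebraically dependent for a non-null set of $\beta$. By Lemma 2(i), this would also hold at $\beta=0$. Then $G$ would be algebraic over $\mathbb C(P)$, which gives **b)**.

Hence some entry of type 3 or 4 turns an incomplete field $K$ into a complete one. Let $q$ be its list of arguments, taken to be empty for type 3. Among the adjoined functions choose $c=(c_1,\dots,c_m)$, algebraically independent over $K$, such that all $p_n$ lie in the algebraic closure $L$ of $K(c)$.

Let $\mathcal D$ be the space of vector fields $\delta$ with coefficients in $K$ and $\delta q=0$. Then

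$$\dim_K\mathcal D\ge N+1-k,\qquad \delta c_j\in K\quad(\delta\in\mathcal D).$$

Near a generic point, $\mathcal D$ spans the tangent spaces of the level manifolds of $q$. The functionals $\tau_n:\delta\mapsto\delta t_n$ on $\mathcal D$ have rank at least $N-k$ over $\mathcal M$.

**Step 2: an algebraic deformation.** Each derivation $X=\partial/\partial c_j$ of $K(c)$ over $K$ extends uniquely to $L$. It commutes with every $\delta\in\mathcal D$, because the commutator kills $K$ and $c$. An element of $L$ killed by all these $X$ is algebraic over $K$, and so lies in $K$.

Fix such an $X$ and let $f\in L$. Near a generic point, $f$ is a simple root of its minimal polynomial over $K(c)$. Replace $c_j$ by $c_j+s$ in that polynomial, and let $f^s$ be the nearby root for small $s$. Implicit differentiation gives

$$f^s=\sum_{i\ge0}\frac{s^i}{i!}X^if.$$

Thus $f\mapsto f^s$ fixes $K$, respects sums and products, and commutes with $\mathcal D$. At each nearby point $y=(\beta,\gamma)$, the function $s\mapsto f^s(y)$ is algebraic, of degree bounded independently of $y$. We deform only finitely many elements at a time.

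**Step 3: in (I), $\delta z\in K$ for all $\delta\in\mathcal D$.** Since $N-k\ge3$, we can renumber so that $\tau_1,\tau_2,\tau_3$ are independent. Put $b=\beta_2-\beta_1$ and $\mathcal D'=\{\delta\in\mathcal D:\delta b=0\}$. The functional $\tau_1$ is nonzero on $\mathcal D'$. We claim that

$$\delta p_1/\delta'p_1\in K\qquad(\delta,\delta'\in\mathcal D',\ \delta'p_1\ne0). \tag{4}$$

Suppose not. Then for some $X,\delta,\delta'$,

$$\delta(Xp_1)\,\delta'p_1-\delta p_1\,\delta'(Xp_1)\ne0.$$

So $p_1$ and $Xp_1$ have independent differentials on the level manifold $\Lambda$ of $(q,b)$ through a generic point $y_0$.

On $\Lambda$ we have $t_2=t_1+b$ with $b$ constant, so $dp_1\wedge dp_2=0$ there. By Step 2, $dp_1^s\wedge dp_2^s=0$ on $\Lambda$ as well. Hence, locally on $\Lambda$,

$$p_2^s=V(s,p_1^s)$$

for an analytic function $V$. Each nearby $y\in\Lambda$ gives an arc $s\mapsto(s,p_1^s(y),p_2^s(y))$ in the graph of $V$. This arc lies on an irreducible algebraic curve of bounded degree.

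Choose analytic arcs $y_1(r),y_2(r)$ in $\Lambda$, close to $y_0$, with

$$p_1(y_i(r))=p_1(y_0)+r,\qquad Xp_1(y_1(0))\ne Xp_1(y_2(0)).$$

For each $i$, the plane curves $s\mapsto(s,p_1^s(y_i(r)))$ foliate a neighborhood of $(0,p_1(y_0))$. The two foliations have different slopes there, so their leaves are the coordinate curves of a chart.

Lemma 1 now gives a nonzero polynomial $R(s,v_1,v_2)$ vanishing on a piece of the graph of $V$. We may assume that $s$ does not divide $R$. Setting $s=0$ yields a nontrivial relation between $P(t)$ and $P(t+b(y_0))$. This contradicts Lemma 2(ii) and proves (4).

Since $\delta p_1=P'(t_1)\tau_1(\delta)$, (4) says that $\tau_1$ is proportional on $\mathcal D'$ to a $K$-valued functional. Also, $\tau_2-\tau_1$ is $K$-valued and has kernel $\mathcal D'$. Therefore the plane spanned by $\tau_1,\tau_2$ has a basis of $K$-valued functionals.

The same argument applies to the pairs $(1,3)$ and $(2,3)$. Intersecting these planes gives $\tau_i=\mu_i\eta_i$ for $i=1,2$, with $\mu_i\in\mathcal M$ and independent $K$-valued functionals $\eta_i$. As $\mu_2\eta_2-\mu_1\eta_1$ is $K$-valued, both $\mu_i$ lie in $K$. Thus $\delta z\in K$, and every $\tau_n$ is $K$-valued.

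**Step 4: contradiction in (I).** Let $U$ be the $K$-span of $1$ and the first partial derivatives of $z$. By Step 3 and the bound on $\dim\mathcal D$, we have $\dim U\le k+1$. By (3),

$$W:=\operatorname{span}_K(1,p_1,\dots,p_N)\subseteq SU.$$

So $W$ is spanned by $1$ and $\{p_n:n\in\mathcal N\}$ for some set $\mathcal N$ of at most $k$ indices.

The $\tau_n$ have rank at least $N-k>k$. Hence there are an index $n_0$ and a $\delta\in\mathcal D$ with $\delta t_{n_0}=1$ and $\delta t_n=0$ for $n\in\mathcal N$. This $\delta$ kills the chosen generators of $W$, so $\delta W\subseteq W$. With $t=t_{n_0}$, we obtain

$$P^{(r)}(t)=\delta^rp_{n_0}\in W\qquad\text{for all }r\ge0.$$

Since $K$ is incomplete, some coordinate derivation $\partial$ has $\zeta:=\partial t\notin K$. Then $\zeta$ is transcendental over $K$. Let $\nu=\dim W$. For $\kappa_0,\dots,\kappa_{\nu^2}\in K$, define

$$\Phi_{i,j}=\sum_r(\partial^i\kappa_r)\,P^{(r+j)}(t)\in W.$$

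The conditions $\Phi_{0,j}=0$ for $j<\nu$ are $\nu^2$ linear equations over $K$. Fix a nonzero solution $\kappa$.

If $\Phi_{0,j}$ vanished for every $j$, then at a generic point $y$ the analytic function $\sum_r\kappa_r(y)P^{(r)}$ would vanish to infinite order at $t(y)$. That would make $P$ an exponential polynomial. So there is a least $j_0\ge\nu$ with $\Phi_{0,j_0}\ne0$.

The identity $\Phi_{i+1,j}=\partial\Phi_{i,j}-\zeta\Phi_{i,j+1}$ and induction on $i$ give

$$\Phi_{i,j}=0\quad(i+j<j_0),\qquad \Phi_{i,j_0-i}=(-\zeta)^i\,\Phi_{0,j_0}\quad(0\le i\le j_0).$$

The latter are $j_0+1>\nu$ linearly independent elements of $W$. This contradiction settles (I), and with it Theorem 2.

**Step 5: a companion of $G$ in (II).** Let $P$ be algebraic over $\mathbb C(\chi)$, with $\chi$ basic. Let $\Gamma$ be the smooth projective curve with function field $\mathbb C(\chi,\chi',P)$. Each $t\in I$ determines a point of $\Gamma$, and $dG=P\,d\chi/\chi'$ is a nonzero rational differential on $\Gamma$.

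We use the following property of generalized Jacobians [14, Ch. V]. Given a rational differential on $\Gamma$, there are a connected commutative algebraic group $J$ and a rational map $\iota:\Gamma\dashrightarrow J$ such that $\iota^*$ is injective on invariant one-forms and has the given differential in its image.

Write $dG=\iota^*\alpha$. Replace $J$ by its quotient by the largest connected algebraic subgroup on which $\alpha$ vanishes. Injectivity is preserved, and in addition:

($*$) *A rational map from an irreducible curve to $J$ that pulls $\alpha$ back to zero is constant.*

Indeed, the differences of its values generate a connected algebraic subgroup. This subgroup is dominated by a product of copies of the curve, on which $\alpha$ pulls back to zero. So $\alpha$ vanishes on the subgroup, which must be trivial.

If $\dim J=1$, then $J$ is the additive group, the multiplicative group or an elliptic curve. In that case $\chi_2(G+\text{const})$ is a rational function on $\Gamma$ for some basic $\chi_2$, which gives **b)**. Hence $\dim J\ge2$.

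Choose an invariant form $\tilde\alpha$ independent of $\alpha$, and write $\iota^*\tilde\alpha=\tilde P\,dt$. Then $\tilde P$ is meromorphic along $I$, possibly complex-valued, and $\tilde P/P$ is not constant. Let $\tilde G$ denote a local primitive of $\tilde P$.

**Step 6: contradiction in (II).** Since $K$ is incomplete, we can renumber and choose $X$ so that $Xp_1\ne0$. Near a generic point define $z^s$ by $p_1^s=P(z^s+\beta_1)$. Then $\partial_sz^s\ne0$.

By the addition theorem for $\chi$, each $p_n$ is algebraic over $B(p_1)$. So is $P'(t_1)$. The deformation fixes $B$, and simple roots continue uniquely, so

$$p_n^s=P(z^s+\beta_n),\qquad P'(t_1)^s=P'(z^s+\beta_1).$$

For $\delta\in\mathcal D$ we have $\delta z=\delta p_1/P'(t_1)-\delta\beta_1$, and therefore $(\delta z)^s=\delta(z^s)$. Deforming the identity $\sum_np_n(\delta z+\delta\beta_n)=\delta\gamma$ now shows that, for each $s$,

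$$\sum_nG(z^s+\beta_n)-\gamma\quad\text{is constant on local level manifolds of }q. \tag{5}$$

Take two points on one such manifold. Their $2N$ arguments $z^s+\beta_n$ determine points of $\Gamma$ that are algebraic functions of $s$, because the $p_n^s$ are. These trace an arc of an irreducible algebraic curve in $\Gamma^{2N}$.

Map this curve to $J$ by adding the first $N$ images under $\iota$ and subtracting the last $N$. By (5), $\alpha$ pulls back to zero. By ($*$) the map is constant, so $\tilde\alpha$ pulls back to zero too. Hence (5) also holds with $G$ replaced by $\tilde G$ and $\gamma$ by $\tilde\gamma=\sum_n\tilde G(t_n)$.

Write $\mathbf P=(P,\tilde P)$. Differentiate both versions of (5) along a vector $v\in\ker dq_y$, and put $Z=z^s(y)$. We find that

$$\sum_nd\beta_n(v)\,\mathbf P(Z+\beta_n)-\big(d\gamma(v),\,d\tilde\gamma_y(v)\big)\quad\text{is parallel to}\quad\mathbf S_y(Z):=\sum_n\mathbf P(Z+\beta_n). \tag{6}$$

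As $s$ varies, $Z$ fills an interval, so (6) holds identically in $Z$. By linearity it also holds for complex $v$.

The ratio $\sum_n\tilde P(t_n)/\sum_nP(t_n)$ is symmetric on $I^N$ and nonconstant on the diagonal. It therefore depends on $t_N$. So we can take a generic $y$ and a nearby $y'$, differing only in $\beta_N$, such that $\mathbf S_y$ and $\mathbf S_{y'}$ are not identically parallel.

The complex vectors $v$ with $d\beta_N(v)=0$ form a space of dimension $N>2k+1$. Some nonzero $v$ in this space satisfies

$$dq_y(v)=0,\qquad dq_{y'}(v)=0,\qquad d\tilde\gamma_y(v)=d\tilde\gamma_{y'}(v).$$

The left side of (6) is then the same at $y$ and at $y'$. It is parallel to both $\mathbf S_y$ and $\mathbf S_{y'}$, so it vanishes. Its first component is a nontrivial linear relation among $1,P(Z+\beta_1),\dots,P(Z+\beta_{N-1})$. This contradicts Lemma 2(iii) and completes the proof. ∎

### 3.1. Examples

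The cost $\varphi(x)=e^{-x}$ used in [1] has $G(t)=-t$. The capacity cost $-\ln(1+x)$ has $G(t)=e^{-t}-1$. Both fall under **a)**. Every $\varphi$ with algebraic derivative falls under **b)**. So does $\ln(1+e^{-x})$, for which $e^{G(t)}=e^{-t}-1$.

Now consider BPSK on a real Gaussian channel with signal-to-noise ratio $x>0$. For the error rate $\varphi(x)=Q(\sqrt x)$,

$$h(x)=\frac{e^{-x/2}}{2\sqrt{2\pi x}}.$$

In mercury/water-filling, $\varphi$ is minus the mutual information. Its marginal $h$ is half the minimum mean-square error [15]. That error is $\mathbb E\,\mathrm{sech}^2(x+\sqrt x\,Y)$ with $Y$ standard normal, and symmetrizing the integral gives

$$h(x)=\frac{e^{-x/2}}{2\sqrt{2\pi x}}\int_{\mathbb R}\frac{e^{-v^2/(2x)}}{\cosh v}\,dv.$$

**Corollary 1.** *For either BPSK cost, with variable weights or with variable gains, every formula for $z$ has arity at least $\lfloor N/2\rfloor$ when $N\ge4$.*

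*Proof:* In both cases $(\ln h)'(x)=-\frac12-\frac1{2x}+O(x^{-2})$ as $x\to\infty$. It follows that each of $G$, $G+G'$ and $2/(G'+2)$ has the form

$$F(t)=-2t-\ln|t|+O(1)\qquad(t\to-\infty).$$

Such an $F$ is not an exponential polynomial. An exponential polynomial that is $o(|t|)$ on a half-line is bounded there, whereas $F+2t$ is unbounded.

Nor is $F$ algebraic over $\mathbb C(\chi)$ for a basic $\chi$:

- For $\chi=t$, the Puiseux expansion at infinity excludes the logarithm.
- For $\chi=e^{pt}$ with $\operatorname{Re}p\ne0$, the Puiseux expansion makes $F$ bounded or exponentially large.
- In the remaining cases, $\chi(t)$ returns arbitrarily close to a generic value $\chi(t_0)$ along a sequence tending to $-\infty$. Along that sequence $F$ would be bounded.

So Theorem 2 applies to the gains. For the weights, **a)** fails. Case **b)** would make $G'$ of addition type, by differentiating $\chi_2(G)$, and hence also $2/(G'+2)$. So **c)** holds and Theorem 1 applies. ∎

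### 3.2. Remarks

1) The lower bounds also hold for each coordinate $x_n^\star$, since $z=\ln h(x_n^\star/a_n)-\beta_n$. Avoiding the multiplier therefore does not help.

2) Branching does not help either. Suppose a procedure chooses, for each input in an open set, one of countably many formulas defined near that input. One of them agrees with $z$ on a non-null set, hence on an open set. A solver for (2) with $m$ terms is itself a formula of arity $m$. So in case **c)**, the $N$-term equation cannot be replaced by finitely many such equations with fewer than $\lfloor N/2\rfloor$ terms, even with adaptively chosen weights and budgets.

3) The upper bounds apply to every equation in the algorithm of [1]. Evaluating at the breakpoints identifies the terms clipped by the box constraints. The remaining terms form an equation of type (2) with a shifted budget.

4) The results concern exact formulas and place no limit on numerical approximation. Some regularity of $\Psi$ is necessary, because addition and continuous one-variable functions represent every continuous function on a cube [16]. Roots of polynomials are free in our model. This strengthens the lower bounds, but case **b)** need not give a formula in radicals.

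## 4. Conclusions

For weighted copies of an analytic cost with $\varphi'<0<\varphi''$, the multiplier has formulas of bounded arity precisely in cases **a)** and **b)**. In all other cases, the least arity lies between $\lfloor N/2\rfloor$ and $N$ for $N\ge4$. For those costs, the closed form of [1] cannot be completed by analytic special functions of boundedly many arguments. The remaining factor of two and the full classification for variable gains are left open.

## References

[1] A. A. D'Amico, L. Sanguinetti, and D. P. Palomar, "Convex separable problems with linear and box constraints," *Proc. ICASSP*, 2014.

[2] A. A. D'Amico, L. Sanguinetti, and D. P. Palomar, "Convex separable problems with linear and box constraints in signal processing and communications," arXiv:1407.4477.

[3] A. Lozano, A. M. Tulino, and S. Verdú, "Optimum power allocation for parallel Gaussian channels with arbitrary input distributions," *IEEE Trans. Inf. Theory*, 2006.

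[4] T. Vidal, P. Jaillet, and N. Maculan, "A decomposition algorithm for nested resource allocation problems," arXiv:1404.6694.

[5] P. T. Akhil and R. Sundaresan, "A survey of algorithms for separable convex optimization with linear ascending constraints," arXiv:1608.08000.

[6] B. Farb and J. Wolfson, "Resolvent degree, Hilbert's 13th problem and geometry," arXiv:1803.04063.

[7] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, 1920. English translation: arXiv:2211.02088.

[8] M. A. Stepanova, "Analytic complexity of differential algebraic functions," *Sb. Math.*, 2019.

[9] A. Khovanskii, *Topological Galois Theory*, Springer, 2014.

[10] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, 1976.

[11] L. Guth and N. H. Katz, "On the Erdős distinct distances problem in the plane," *Ann. of Math.*, 2015.

[12] J. Ax, "Some topics in differential algebraic geometry I: Analytic subgroups of algebraic groups," *Amer. J. Math.*, 1972.

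[13] H. Hancock, *Lectures on the Theory of Elliptic Functions*, Wiley, 1910.

[14] J.-P. Serre, *Algebraic Groups and Class Fields*, Springer, 1988.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[16] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, 1957.
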